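\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{On the Control of Spatial Density-Dependent Epidemics\\ with Time-Varying Rates: A Sharp-Interface Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The control of density-dependent population processes is usually studied through their mean-field limit. For an epidemic spread over a large region, that limit can overstate the budget needed for eradication by an unbounded factor. We consider a stochastic SIS epidemic with $n$ individuals at each site of a lattice domain of size $L$ in dimension $d\ge2$. The infection has finite range and spreads in every direction, and the rates vary on the scale $L$ in time and space. When $\log L\ll\log n\ll L$, we show that control over horizons of order $L$ is governed by a geometric problem for a moving set. Pushing a front back at speed $\beta$ costs $(c+\beta)^+\log n$ per unit area, where $c$ is the Fisher--KPP speed. The critical budget for eradication is asymptotic to $L^{d-1}\log n$ times the threshold of this geometric problem. Open-loop schedules attain it, and no feedback policy improves on it. For constant isotropic nearest-neighbor rates on an $L\times L$ square, the budget that separates extinction in time $O(L)$ from superpolynomial survival is asymptotic to $c_*L\log n$, with $c_*$ explicit. The mean-field equations require a budget of order $L^2$.
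\end{abstract}

\section{Introduction}

Since the work of Kurtz \cite{Kurtz}, large populations of interacting individuals have been studied by replacing them with ordinary differential equations (ODEs). The same replacement is used for control \cite{GGL}. Lu, Squillante and Wu \cite{LSW} developed it for time-varying rates, with the control of viral propagation in large networks as a main motivation. In their setting the number of types and the horizon are fixed while the population grows, and the optimal control of the ODE is asymptotically optimal for the stochastic process.

An epidemic that occupies a large region has many types, one for each location, and its eradication takes a long time. It also depends on something that the ODE cannot represent, namely that a site may have no infected individual at all. In the ODE an arbitrarily small remnant grows back, a defect stressed by Mollison \cite{Mollison}. With constant symmetric rates, the ODE therefore calls for a curing budget proportional to the volume of the region, however that budget is scheduled (Proposition~\ref{prop:mf}).

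Stochastic models with one individual per node are better understood. Static curing was analyzed in \cite{GMT,BCGS}. Drakopoulos, Ozdaglar and Tsitsiklis \cite{DOT1,DOT2} related the budget needed by feedback policies to the CutWidth of the graph. Their bounds match up to constant factors for bounded-degree graphs of linear CutWidth. Hoffmann and Caramanis \cite{HC} showed that exact observation of the state can be essential in that model. These results leave open which deterministic control problem describes many large interacting populations.

Our focus in this paper is on that question for the susceptible--infected--susceptible (SIS) epidemic on a lattice. We place $n$ individuals at each site of a Lipschitz domain of size $L$ in dimension $d\ge2$, and we assume that $\log L\ll\log n\ll L$. The infection has finite range and spreads in every direction. The rates may vary on the scale $L$ in both time and space, and the horizon is of order $L$. A controller distributes additional cure rates among the sites, subject to a bound on their sum at every instant.

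We first show that, under any feedback policy with a budget of order $L^{d-1}\log n$, the infected region converges along subsequences to a moving set $E(t)$ that satisfies a weak form of
\begin{equation}\label{eq:effort}
\int_{\partial E(t)\cap\Omega}\big(c(t,x,\nu)+\beta\big)^+\,dS\le r(t).
\end{equation}
Here $\Omega$ is the rescaled domain, $\nu$ the inward normal, $\beta$ the inward speed, $c$ the Fisher--KPP speed, and $r(t)L^{d-1}\log n$ the budget. We then prove the converse. Every motion that satisfies this constraint, however irregular, can be enforced approximately by a deterministic schedule with almost the same budget at every instant. It follows that the rescaled critical budgets for eradication converge, and that the optimal costs converge for all but countably many budget levels (Theorem~\ref{thm:main}). We next solve the limiting problem for a localized outbreak of a natural shape. For constant isotropic nearest-neighbor rates on rectangles, we obtain an explicit threshold that holds on all polynomial time scales.

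The geometric problem with $c\equiv1$ is due to Bressan, Chiri and Salehi \cite{BCS2}, who motivated problems of this kind by controlled deterministic reaction--diffusion equations \cite{BCS1}. Its version in a bounded domain, with isoperimetric and sweeping bounds on the threshold, appears in \cite{BMS}. We know of no earlier derivation of it from a stochastic model. The formula for $c$ is classical \cite{Weinberger}. The idea that a finite population acts as a cutoff at density $1/n$, which gives fronts of thickness $\log n$, is due to Brunet and Derrida \cite{BD}; see \cite{MMQ} for rigorous results. Logarithmic variables are used for uncontrolled models in \cite{ES,CMMT}, and our two-sided argument follows the pattern of sharp-interface limits in phase transitions \cite{Modica}.

Two steps are specific to the present problem. The first is a family of drift inequalities that are linear in a modified logarithm of the state and hold under every policy. The second is a randomized choice of level set, made independently in distant parts of the domain. It turns the averaged bound given by the coarea formula into a bound that holds at all times simultaneously.

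Section~\ref{sec:stoch} presents the model and the limit theorems. Section~\ref{sec:geo} analyzes the limiting problem and compares it with the mean-field limit, and Section~\ref{sec:conc} concludes. Three supporting lemmas are proved in Appendix~\ref{app:A}, and the standard facts that we use are collected in Appendix~\ref{app:B}.

\section{Density-Dependent Epidemic Processes on a Lattice}\label{sec:stoch}

We first define the controlled process and its candidate limit. We then show that every policy obeys the geometric constraint, and finally that the constraint can be attained.

\subsection{Mathematical Model}

Let $d\ge2$, let $\Omega\subset\R^d$ be a bounded Lipschitz domain, and put $V_L=\{v\in\Z^d: v/L\in\Omega\}$. Each site has $n=n_L$ individuals, of whom $Y_v(t)$ are infected. We set $Y_v=0$ outside $V_L$ and write $\ell=\log n$ and $\xi=(t,x)$.

Fix a finite set $\cZ\subset\Z^d$ that contains $0,\pm e_1,\dots,\pm e_d$. The infection rates $\lambda_z(\xi)$, $z\in\cZ$, and the recovery rate $\gamma(\xi)\ge0$ are bounded Lipschitz functions on $\R\times\R^d$, with $\inf\lambda_z>0$. The transitions are
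\begin{equation}\label{eq:rates}
\begin{aligned}
Y_v\to Y_v+1&\quad\text{at rate}\quad L\Big(1-\frac{Y_v}{n}\Big)\sum_{z\in\cZ}\lambda_z(t,v/L)\,Y_{v+z},\\
Y_v\to Y_v-1&\quad\text{at rate}\quad L\big(\gamma(t,v/L)+\mu_v(t)\big)Y_v .
\end{aligned}
\end{equation}
The factor $L$ only fixes the unit of time, so that one unit of $t$ equals $L$ units of natural time. For a single site this is the viral-propagation process of \cite{LSW}.

Fix a horizon $T$ and a continuous function $r:[0,T]\to(0,\infty)$. A \emph{policy with budget $r$} is a nonnegative predictable process $(\mu_v(t))$ such that
\begin{equation}\label{eq:budget}
\sum_{v\in V_L}\mu_v(t)\le r(t)\,\ell L^{d-1}\qquad\text{for all }t\in[0,T].
\end{equation}
It may use the entire history of the process. A deterministic policy is called a \emph{schedule}.

Initially $Y_v(0)=n$ if $v/L\in E_0$, and $Y_v(0)=0$ otherwise. The set $E_0$ is either $\Omega$ or a nonempty Lipschitz open set whose closure lies in $\Omega$.

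Define
\begin{equation}\label{eq:Hc}
H(\xi,p)=\sum_{z\in\cZ}\lambda_z(\xi)e^{p\cdot z}-\gamma(\xi),\qquad c(\xi,p)=\inf_{\alpha>0}\frac{H(\xi,\alpha p)}{\alpha}.
\end{equation}
We assume throughout that, for some $h_0>0$ and as $L\to\infty$,
\begin{equation}\label{eq:assume}
H(\xi,p)\ge h_0\ \text{ for all }\xi,p,\qquad \frac{\ell}{\log L}\to\infty,\qquad \frac{\ell}{L}\to0 .
\end{equation}
The first condition says that the uncontrolled epidemic spreads in every direction. When $\lambda_z=\lambda_{-z}$, it reduces to the supercriticality condition $\sum_z\lambda_z\ge\gamma+h_0$. By Lemma~\ref{lem:speed}, $c(\xi,\cdot)$ is convex and positively homogeneous, and $c_-|p|\le c(\xi,p)\le c_+|p|$ for constants $c_\pm>0$.

A quantity is \emph{negligible} if it is $O(L^{-j})$ for every $j$. The letter $C$ denotes constants that do not depend on $L$ or on the policy. We identify a function of $v$ with a step function of $x$ through $v=\lfloor Lx\rfloor$, and we observe the process through
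\[
U_L(t,x)=\frac{\log(1+Y_v(t))}{\ell},\qquad O_L(t,x)=\one\{Y_v(t)>0\}.
\]

For a function $\chi$ of bounded variation (BV), let $c(\xi,D_x\chi)$ denote the measure $c(\xi,\nu)|D_x\chi|$, where $\nu$ is the density of $D_x\chi$ with respect to $|D_x\chi|$.

\begin{definition}\label{def:adm}
A function $\chi\in BV((0,T)\times\Omega;\{0,1\})$ is \emph{$r$-admissible} if $\chi(0+)\ge\one_{E_0}$ and there is a nonnegative measure $m$ such that
\begin{equation}\label{eq:adm}
D_t\chi+m\ge c(\xi,D_x\chi),\qquad m((s,t)\times\Omega)\le\int_s^t r\quad\text{for all }0\le s<t\le T.
\end{equation}
It is \emph{eradicating} if $\chi(T-)=0$.
\end{definition}

We write $E(t)=\{x:\chi(t,x)=1\}$. For smoothly moving sets, \eqref{eq:adm} is exactly \eqref{eq:effort}.

\subsection{Sharp-Interface Limit of Process}

\begin{theorem}\label{thm:nec}
For every $L$ and every policy with budget $r$ there is an event $\cG_L$, whose complement has negligible probability uniformly over policies, with the following property. Take any sequence $L\to\infty$, any policies, and any outcomes in $\cG_L$. Then along a subsequence $U_L$ converges in $L^1((0,T)\times\Omega)$ to an $r$-admissible $\chi$, and
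\begin{equation}\label{eq:terminal}
\int_\Omega\chi(T-)\,dx\le\liminf\int_\Omega U_L(T,x)\,dx .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: a modified logarithm.}
Put $\delta=(\log L/\ell)^{1/3}$. Then $\delta\to0$ and $\delta^2\ell/\log L\to\infty$, so $n^{-\delta^2/2}$ is negligible. Define
\[
w(s)=\exp\big(-\delta\operatorname{dist}(s,[\delta\ell,(1-\delta)\ell])\big),\qquad s_v=\log(1+Y_v),\qquad f_v=\int_0^{s_v}w(s)\,ds .
\]
Note that $|f_v-s_v|\le2\delta\ell+1$. Let $\Delta_v^+$ and $\Delta_v^-$ be the sizes of the jumps of $f_v$ at an infection and at a cure, with $\Delta_v^-=0$ when $Y_v=0$.

For large $L$, the function $w$ changes by a factor of at most $2$ over an interval of length $\log2$. Also $w(s)\le\min\{1,e^{s}n^{-\delta^2}\}$. Hence
\begin{equation}\label{eq:jumps}
\frac{w(s_v)}{4(1+Y_v)}\le\Delta_v^+\le2n^{-\delta^2},\qquad Y_v\Delta_v^-\le\min\{1,2w(s_v)\}.
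\end{equation}
We have the decomposition
\begin{equation}\label{eq:decomp}
\begin{aligned}
f_v(t)&=f_v(0)+L\int_0^t\big(b_v-\mu_vY_v\Delta_v^-\big)\,ds+X_v(t),\\
b_v&=\Big(1-\frac{Y_v}{n}\Big)\Delta_v^+\sum_z\lambda_zY_{v+z}-\gamma Y_v\Delta_v^-,
\end{aligned}
\end{equation}
where $X_v$ is a martingale.

By \eqref{eq:budget} and \eqref{eq:jumps}, the expected downward variation of $f_v$ is at most $CT\ell L^d$. The upward variation exceeds the downward variation by at most $\ell+1$. Every jump has size at most $2n^{-\delta^2}$, so
\begin{equation}\label{eq:mart}
\ex X_v(T)^2\le C(1+T)\,\ell L^d\,n^{-\delta^2}.
\end{equation}
Let $\cG_L$ be the event that $|X_v(t)|\le1$ for all $v$ and all $t\le T$. Its complement has negligible probability, by Doob's inequality and a union bound. The rest of the proof is deterministic.

\emph{Step 2: compactness.}
Put
\[
\varphi_L=f_v/\ell,\qquad\bar\varphi_L=(f_v-X_v)/\ell,\qquad m_L=L\mu_v/\ell,\qquad w_L=w(s_v).
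\]
On $\cG_L$, both $\varphi_L$ and $\bar\varphi_L$ differ from $U_L$ uniformly by $o(1)$. The budget constraint gives $\int m_L(t,x)\,dx\le r(t)$. Write $\nabla_z\varphi(x)=L(\varphi(x+z/L)-\varphi(x))$, and for $a\in(0,\infty)^\cZ$ define
\begin{equation}\label{eq:I}
I(\xi,a)=\gamma(\xi)+\sum_z\Big(a_z\log\frac{a_z}{\lambda_z(\xi)}-a_z\Big).
\end{equation}
Fix $\e>0$. By \eqref{eq:jumps}, \eqref{eq:decomp} and Lemma~\ref{lem:drift}, uniformly for $x$ in compact subsets of $\Omega$,
\begin{equation}\label{eq:key}
\partial_t\bar\varphi_L+m_L\ge\sum_za_z\nabla_z\varphi_L+\e\frac{L}{\ell}w_L-o(1)
\end{equation}
for every $a\in[\e,1/\e]^\cZ$ with $I((t,v/L),a)\le-2\e$. This inequality holds pointwise, so $a$ may depend on the site, the time and the state.

Since $I(\xi,\lambda(\xi))=-H(\xi,0)\le-h_0$, for small $\e$ we may take
\[
a_z=\lambda_z(t,v/L)+\e\operatorname{sign}\nabla_z\varphi_L .
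\]
Multiply \eqref{eq:key} by a nonnegative $\zeta\in C_c^\infty(\Omega)$ and integrate. The function $\varphi_L$ is bounded and $\zeta\lambda_z$ is Lipschitz, so summation by parts gives $|\int\zeta\lambda_z\nabla_z\varphi_L\,dx|\le C_\zeta$. For $0\le s<t\le T$ we obtain
\begin{equation}\label{eq:apriori}
\int\zeta\big(\bar\varphi_L(t)-\bar\varphi_L(s)\big)\,dx+C_\zeta(t-s)\ge\e\int_s^t\!\!\int\zeta\Big(\sum_z|\nabla_z\varphi_L|+\frac{L}{\ell}w_L\Big)\ge0 .
\end{equation}

Thus the spatial variation of $\varphi_L$ is locally bounded. By \eqref{eq:key}, the negative part of $\partial_t\bar\varphi_L$ is then locally bounded in $L^1$. So is its positive part, because $\bar\varphi_L$ is bounded. Consequently, translating $U_L$ by $h\in\R^{1+d}$ changes it locally in $L^1$ by at most $C|h|+o(1)$.

By the Kolmogorov--Riesz theorem, a subsequence of the bounded functions $U_L$ converges in $L^1$ to some $\chi\in BV_{\rm loc}$. We have $w_L=1$ wherever $\delta\le U_L\le1-\delta$, while $\iint\zeta w_L=O(\ell/L)$ by \eqref{eq:apriori}. Hence $\chi\in\{0,1\}$ almost everywhere. We may also assume that $m_L$ converges weakly to a measure $m$, which satisfies the second condition in \eqref{eq:adm}.

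\emph{Step 3: identification of the limit.}
Now take a constant vector $a$ with positive rational entries. Passing to the limit in \eqref{eq:key}, with $\e$ arbitrarily small, gives
\[
D_t\chi+m\ge\Big(\sum_za_zz\Big)\cdot D_x\chi\qquad\text{on the open set }\{\xi:I(\xi,a)<0\}.
\]
Take densities with respect to $|D\chi|+m$, and then the supremum over the countably many $a$. By Lemma~\ref{lem:speed}(b), this yields $D_t\chi+m\ge c(\xi,D_x\chi)$. The nonnegative measure $D_t\chi+m$ has mass at most $|\Omega|+\int_0^Tr$, so $\chi\in BV((0,T)\times\Omega)$.

Finally, the left side of \eqref{eq:apriori} is nonnegative for all $s<t$. Taking $s=0$, and letting first $L\to\infty$ and then $t\downarrow0$, gives $\chi(0+)\ge\one_{E_0}$. Taking $t=T$ instead, and letting $L\to\infty$, $s\uparrow T$ and $\zeta\uparrow1$ in that order, gives \eqref{eq:terminal}.
\end{proof}

\subsection{Sharp-Interface Analysis of Optimal Control}

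We next show that Theorem~\ref{thm:nec} identifies the only obstruction to control.

\begin{theorem}\label{thm:suf}
Let $\chi$ be $r$-admissible and let $\e>0$. For all large $L$ there is a schedule with budget $r+\e$ under which the following statements hold outside an event of negligible probability.
\begin{enumerate}
\item $\int_0^T\!\int_\Omega O_L(1-\chi)\,dx\,dt\le\e$.
\item If $\chi$ is eradicating, then $Y(T)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We choose a small $\kappa\in(0,\min\{\e,1/8\})$, then a large constant $M$, and finally let $L\to\infty$. Constants $C$ may depend on $\chi$ and $\kappa$, but they depend on $M$ only when written $C_M$. Put
\[
\sigma=M\ell/L,
\]
which tends to $0$. Let $u$, $\Omega'$, $c_1$ and $G=c(\xi,\sigma\nabla u)-\sigma\partial_tu$ be as in Lemma~\ref{lem:smooth}. Thus $u$ is a smoothing of $\chi$ at scale $\sigma$, and
\begin{equation}\label{eq:slack}
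\int_{\Omega'\cap\{\kappa\le u\le1-\kappa\}}(G+c_1)^+\,dx\le\sigma\,(r(t)+\kappa)\qquad\text{for every }t\in[0,T].
\end{equation}

The vector $\sigma\nabla u$ is bounded. Evaluating the function of Lemma~\ref{lem:speed}(c) at $(\xi,\sigma\nabla u)$ gives a function $\alpha(\xi)\in[1/C,C]$ such that
\begin{equation}\label{eq:slope}
H(\xi,\alpha\sigma\nabla u)\le\alpha\big(c(\xi,\sigma\nabla u)+c_1/4\big).
\end{equation}
The functions $u$, $\sigma Du$, $\alpha$ and $G$ are bounded by $C$ and have Lipschitz constants at most $C/\sigma$. Here $D$ denotes the space-time gradient.

\emph{Step 1: a random level.}
Partition $\R^d$ into a grid of cubes $Q_j$, $j\in\Z^d$, of side $M\sigma$. Let $\psi_j$ take values in $[0,1]$, equal $1$ on $Q_j$, vanish outside the concentric cube of side $3M\sigma$, and have Lipschitz constant $C/(M\sigma)$. Let the variables $\omega_j$ be independent and uniform on $[0,1]$. Let $\Lambda$ be the $1$-periodic tent function with range $[2\kappa,1-2\kappa]$, and set
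\[
k(x)=\Lambda\Big(\sum_j\omega_j\psi_j(x)\Big).
\]
For $x\in Q_j$ the sum equals $\omega_j$ plus an independent term. Hence $k(x)$ is uniform on $[2\kappa,1-2\kappa]$. Moreover $|\nabla k|\le C/(M\sigma)$, and on $Q_j$ the function $k$ depends only on those $\omega_i$ with $|i-j|_\infty\le1$.

\emph{Step 2: the schedule.}
Our intended upper bound for the logarithm of the mean number infected is
\[
W(t,x)=M\ell\,\alpha(t,x)\big(u(t,x)-k(x)\big),\qquad W_v(t)=W(t,v/L).
\]
Since $M\ell=\sigma L$, we have $|DW|\le CL$ everywhere. On the set where $|W|\le2\ell$ we have $|u-k|\le C/M\le\kappa/2$, and therefore
\[
L^{-1}DW=\alpha\sigma Du-\alpha\sigma Dk+(u-k)\sigma D\alpha=\alpha\sigma Du+O(1/M).
\]
If $|W_v|\le\ell$, it follows that $W_{v+z}-W_v=\alpha\sigma\nabla u\cdot z+O(1/M)$. For large $M$, \eqref{eq:slope} then gives
\begin{equation}\label{eq:super}
\sum_z\lambda_ze^{W_{v+z}-W_v}-\gamma-\frac{\dot W_v}{L}\le\alpha\Big(G+\frac{c_1}{4}\Big)+\frac CM\le\alpha\Big(G+\frac{c_1}{2}\Big),
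\end{equation}
with all functions evaluated at $(t,v/L)$. We accordingly define
\begin{equation}\label{eq:schedule}
\mu_v(t)=\alpha\,(G+c_1/2)^+\,\one\{-\kappa\ell\le W_v(t)\le\ell\}.
\end{equation}

\emph{Step 3: the budget.}
Divide $[0,T]$ into at most $C_ML/\ell$ intervals of length at most $\sigma/M^2$, with left endpoints $t_i$. During one interval, $\alpha$ and $G$ change by at most $C/M^2$, and $W_v$ changes by at most $C\ell/M\le\kappa\ell$. For large $M$, throughout that interval,
\[
\mu_v(t)\le\bar\mu_v:=\alpha\,(G+3c_1/4)^+\,\one\{-2\kappa\ell\le W_v\le(1+\kappa)\ell\},
\]
where the right side is evaluated at time $t_i$.

The indicator confines $k(v/L)$ to an interval of length $(1+3\kappa)/(M\alpha)$. It also vanishes unless $3\kappa/2\le u\le1-3\kappa/2$. Across the lattice cell of $v$, the functions $u$ and $G$ change by $O(1/\ell)$. Averaging over $\omega$ and applying \eqref{eq:slack}, we find
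\[
\ex_\omega\sum_v\bar\mu_v\le\frac{1+3\kappa}{1-4\kappa}\,\frac{L^d}{M}\int_{\Omega'\cap\{\kappa\le u\le1-\kappa\}}(G+c_1)^+\,dx
\le\frac{1+3\kappa}{1-4\kappa}\,\big(r(t_i)+\kappa\big)\,\ell L^{d-1}.
\]

Each cube $Q_j$ contributes at most $C_M\ell^d$ to $\sum_v\bar\mu_v$. The contributions of cubes in the same class of $\Z^d/3\Z^d$ are independent. Applying Bernstein's inequality to each of the $3^d$ classes gives
\[
\pr_\omega\Big(\sum_v\bar\mu_v>\ex_\omega\sum_v\bar\mu_v+\kappa\ell L^{d-1}\Big)\le3^d\exp\big(-(L/\ell)^{d-1}/C_M\big).
\]
Because $d\ge2$ and $L/\ell\to\infty$, the sum of these probabilities over all the intervals tends to $0$. Fix an $\omega$ that avoids all of these events. If $\kappa$ was chosen small enough, \eqref{eq:schedule} is now a deterministic schedule with budget $r+\e$.

\emph{Step 4: containment.}
Let $\tau$ be the first time that $Y_v(t)>0$ at a site with $W_v(t)\le-\kappa\ell$. Put $y_v(t)=\ex[Y_v(t);\,t<\tau]$. We claim that $y_v\le e^{W_v}$.

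The claim holds at time $0$. Indeed, on $E_0$ we have $u=1$, so $W\ge2\kappa M\ell/C\ge\ell$, and elsewhere $y_v(0)=0$. Since $y_v(t)=\ex Y_v(t\wedge\tau)-\ex[Y_v(\tau);\tau\le t]$, Dynkin's formula gives
\begin{equation}\label{eq:moment}
y_v(t)-y_v(s)\le L\int_s^t\Big(\sum_z\lambda_zy_{v+z}-(\gamma+\mu_v)y_v\Big)\,dt'\qquad(s<t).
\end{equation}
Let $d_v=(y_v-e^{W_v})^+$. If $d_v>0$, then $W_v>-\kappa\ell$ by the definition of $\tau$, and $W_v<\ell$ because $y_v\le n$. At such times, \eqref{eq:super} and \eqref{eq:schedule} give
\[
\frac{d}{dt}e^{W_v}\ge L\Big(\sum_z\lambda_ze^{W_{v+z}}-(\gamma+\mu_v)e^{W_v}\Big).
\]
By \eqref{eq:moment}, $y_v$ has no upward jumps. We may therefore subtract the two inequalities from the last zero of $d_v$ onward, which gives $d_v(t)\le CL\int_0^t\sum_zd_{v+z}$. Gronwall's inequality proves the claim.

Next consider
\[
Z(t)=\sum_vY_v(t)\min\big\{1,(1-\kappa\ell-W_v(t))^+\big\}.
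\]
We have $Z(0)=0$, and $Z(\tau)\ge1$ if $\tau\le T$. As $|DW|\le CL$, the drift of $Z$ is at most $CL\sum_vY_v\one\{W_v\le-\kappa\ell+C\}$. The claim now yields
\[
\pr(\tau\le T)\le\ex Z(\tau\wedge T)\le CL^{d+1}n^{-\kappa},
\]
which is negligible.

Suppose that $\tau>T$. Every infected site then has $W_v>-\kappa\ell$, and hence $u\ge\kappa$ on its cell. Thus $O_L(1-\chi)\le|u-\chi|/\kappa$, and the right side has integral at most $\kappa$ by Lemma~\ref{lem:smooth}. If $\chi$ is eradicating, then $u(T,\cdot)=0$, so no site is infected at time $T$.
\end{proof}

We can now state our main result. Keep the shape $r$ of the budget fixed and vary its level $\rho>0$. The geometric threshold is
\[
\rho^*=\inf\{\rho>0:\ \text{some $\rho r$-admissible $\chi$ is eradicating}\}.
\]
Integrating \eqref{eq:adm} shows that $\rho^*\ge|E_0|/\int_0^Tr>0$. Sweeping $\Omega$ with a hyperplane shows that $\rho^*<\infty$.

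Given a bounded continuous cost density $\cC(t,x)\ge0$, we also define
\[
J_L(\rho)=\inf\ \ex\int_0^T\!\!\int_\Omega\cC\,O_L\,dx\,dt,\qquad J(\rho)=\inf\int_0^T\!\!\int_\Omega\cC\,\chi\,dx\,dt .
\]
The first infimum is over policies with budget $\rho r$, and the second is over $\rho r$-admissible $\chi$.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and assume \eqref{eq:assume}.
\begin{enumerate}
\item If $\rho<\rho^*$, then $\pr(Y(T)=0)$ is negligible, uniformly over all policies with budget $\rho r$.
\item If $\rho>\rho^*$, then there are schedules with budget $\rho r$ for which $\pr(Y(T)\ne0)$ is negligible.
\item For every $\rho>0$,
\[
J(\rho)\le\liminf_{L\to\infty}J_L(\rho)\le\limsup_{L\to\infty}J_L(\rho)\le J(\rho-).
\]
In particular, $J_L(\rho)\to J(\rho)$ for all but countably many $\rho$. The same holds if only schedules are allowed.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\cG_L$ contains an outcome with $Y(T)=0$ for infinitely many $L$. Theorem~\ref{thm:nec} then produces an eradicating $\rho r$-admissible $\chi$, so $\rho\ge\rho^*$. This proves the first statement. For the second, apply Theorem~\ref{thm:suf} to an eradicating $\rho'r$-admissible $\chi$ with $\rho'<\rho$, taking $\e\le(\rho-\rho')\min r$.

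We have $U_L\le(1+o(1))O_L$. Theorem~\ref{thm:nec} therefore shows that the cost is at least $J(\rho)-o(1)$ on $\cG_L$, uniformly over policies and outcomes. Conversely, Theorem~\ref{thm:suf} gives schedules with expected cost at most $J(\rho')+C\e+o(1)$, for every $\rho'<\rho$ and every small $\e$. The monotone function $J$ has at most countably many discontinuities.
\end{proof}

In words, a controller pays $\log n$ for each site that is cleared. It also pays $\log n$ for each site that the epidemic would have invaded had it not been held back. Observing the process does not reduce either price.

\section{The Geometric Control Problem}\label{sec:geo}

We now take rates that do not depend on $x$. Let $P_t(E)=\int_\Omega c(t,D\one_E)$ be the perimeter of $E$ in $\Omega$, weighted by the Fisher--KPP speed. Integrating \eqref{eq:adm} over $\Omega$ gives, for almost all $s<t$,
\begin{equation}\label{eq:volume}
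|E(t)|-|E(s)|\ge\int_s^t\big(P_{t'}(E(t'))-r(t')\big)\,dt' .
\end{equation}
For $c\equiv1$, the use of isoperimetric inequalities in this balance goes back to \cite{BCS2,BMS}.

\subsection{A Localized Outbreak with Time-Varying Rates}

Suppose that all the rates are modulated by a common factor $\lambda(t)$, so that $c(t,p)=\lambda(t)c_0(p)$. The shape that expands self-similarly in the absence of control is
\[
\cK=\{x:\ -x\cdot p\le c_0(p)\text{ for all }p\}.
\]

\begin{theorem}\label{thm:wulff}
Let $E_0$ be the interior of a dilate of $\cK$, contained in a ball $B(0,R)$. Suppose that $\Omega$ contains the closure of $B(0,R+c_+T)$. Then $\rho^*$ is the infimum of those $\rho$ for which the solution of
\begin{equation}\label{eq:ode}
\dot A=d\,\lambda(t)\,|\cK|^{1/d}A^{1-1/d}-\rho r(t),\qquad A(0)=|E_0|,
\end{equation}
reaches $0$ by time $T$.
\end{theorem}

\begin{proof}
Let $E(t)=s(t)\cK$ have volume $A(t)$ until $A$ reaches $0$, and let it be empty afterwards. Then $\dot s\le\lambda$, so $E(t)$ stays in $\Omega$. Its boundary has inward speed $-\dot s\,c_0(\nu)$. The left side of \eqref{eq:effort} is thus $(\lambda-\dot s)\,d\,|\cK|s^{d-1}=\rho r$, and the motion is $\rho r$-admissible.

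Conversely, let $\chi$ be $\rho r$-admissible. Put $\zeta=\psi(|x|-c_+t)$, where $\psi$ is a smooth nonincreasing approximation of $\one_{(-\infty,R)}$. Since $\partial_t\zeta\ge c(t,\nabla\zeta)$, the product rule and the subadditivity of $c$ give
\[
D_t(\zeta\chi)+m\ge c(t,D_x(\zeta\chi)).
\]
Integrate this inequality and let $\psi\to\one_{(-\infty,R)}$. By lower semicontinuity, \eqref{eq:volume} holds with budget $\rho r$ for the sets $E(t)\cap B(0,R+c_+t)$, which are compactly contained in $\Omega$.

By the Wulff inequality, the volume $\tilde A$ of these sets is a supersolution of \eqref{eq:ode}, and $\tilde A(0+)\ge A(0)$. Gronwall's inequality applied to $(A-\tilde A)^+$ gives $\tilde A\ge A$ for as long as $A>0$. Hence $\chi$ cannot be eradicating unless $A$ reaches $0$ by time $T$.
\end{proof}

\subsection{Long Horizons}

For the rest of this section the rates and the budget $r$ are constant, and $E_0=\Omega$. We write $P$ for $P_t$. Below an isoperimetric level, the epidemic survives far beyond the horizons of Theorem~\ref{thm:main}.

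\begin{theorem}\label{thm:long}
Suppose that there is $A_0\in(0,|\Omega|)$ such that $P(E)>r$ for every $E\subset\Omega$ with $|E|=A_0$. Then for every fixed $j\ge1$, the probability of extinction by time $L^j$ is negligible, uniformly over policies with budget $r$.
\end{theorem}

\begin{proof}
The bound \eqref{eq:mart} remains negligible when $T=L^j$. We may therefore work on the event that $|X_v|\le1$ for all $v$ up to that time. Let $t_L$ be the first time that $\int_\Omega U_L\le A_0$. Suppose, for a contradiction, that $t_L\le L^j$ along a sequence of such outcomes with $L\to\infty$.

Choose $\zeta\le1$ with $\int\zeta>A_0$ in \eqref{eq:apriori}. This shows that $t_L\ge h$ for some fixed $h>0$ and all large $L$. Steps 2 and 3 in the proof of Theorem~\ref{thm:nec} use the initial state only to bound $\chi(0+)$. We can therefore apply them to the windows $[t_L-h,t_L]$. They give a motion on $(0,h)$ that satisfies \eqref{eq:adm}, with $|E(t)|\ge A_0$ for almost every $t$ and $|E(h-)|\le A_0$.

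It follows that $|E(h-)|=A_0$. By \eqref{eq:volume}, $\int_s^h(P(E(t))-r)\,dt\le0$ for almost every $s$. Hence there are times $t\uparrow h$ along which $P(E(t))\le r$ and $E(t)\to E(h-)$ in $L^1$. Lower semicontinuity gives $P(E(h-))\le r$, contrary to the hypothesis.
\end{proof}

On rectangles this bound is attained.

\begin{theorem}\label{thm:rect}
Let $d=2$ and $\Omega=(0,a)\times(0,1)$ with $a\ge1$. Let $\cZ=\{0,\pm e_1,\pm e_2\}$, with rate $\lambda_0$ within a site, rate $\lambda_1$ between neighbors, and $\gamma<\lambda_0+4\lambda_1$. Assume $\log L\ll\log n\ll L$, and put
\[
c_*=\min_{p>0}\frac{\lambda_0-\gamma+2\lambda_1(1+\cosh p)}{p}.
\]
The following statements hold for the total budget $rL\log n$, outside events of negligible probability.
\begin{enumerate}
\item If $r>c_*$ and $T>a/(r-c_*)$, then some schedule eradicates the epidemic by time $T$.
\item If $r<c_*$ and $j$ is fixed, then under every policy the epidemic survives until time $L^j$.
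\end{enumerate}
\end{theorem}

\begin{proof}
Note that $c(\pm e_i)=c_*$. For $c_*<r'<r$, the motion $E(t)=\{x\in\Omega:x_1>(r'-c_*)t\}$ is $r'$-admissible. It is eradicating if $r'$ is close to $r$, so Theorem~\ref{thm:suf} gives the first statement.

Since $H(p)\ge H(|p|_\infty e_1)$, we have $c(p)\ge c_*|p|_\infty$. Let $P_\infty$ be the perimeter in $\Omega$ weighted by $|\nu|_\infty$. By Theorem~\ref{thm:long}, it suffices to show that $P_\infty(E)\ge1$ whenever $|E|=a/2$.

Suppose that $P_\infty(E)<1$. By slicing, $\one_E$ is constant on a set of horizontal lines of positive measure, and likewise on a set of vertical lines of positive measure. By Fubini's theorem, almost all of these constants agree. Passing to the complement if necessary, we find lines $x_1=x_1^0$ and $x_2=x_2^0$ on which both traces of $\one_E$ vanish.

Extend $E$ to the plane by repeated reflection in the sides of $\Omega$, and intersect it with $(x_1^0,x_1^0+2a)\times(x_2^0,x_2^0+2)$. The resulting bounded set has area $4|E|=2a$, and its weighted perimeter in $\R^2$ is $4P_\infty(E)$. The Wulff shape for $|\cdot|_\infty$ has area $2$. The Wulff inequality therefore gives $4P_\infty(E)\ge2\sqrt{2}\sqrt{2a}\ge4$, a contradiction.
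\end{proof}

\subsection{Comparison with the Mean-Field Limit}

If $L$ is fixed and $n\to\infty$, then under a fixed schedule $Y/n$ follows the ODE
\begin{equation}\label{eq:mf}
L^{-1}\dot y_v=(1-y_v)\sum_z\lambda_zy_{v+z}-(\gamma+\mu_v(t))y_v,\qquad y_v(0)=1 .
\end{equation}
The following elementary bound corresponds to the degree-proportional allocation of \cite{BCGS}. We record it for comparison.

\begin{proposition}\label{prop:mf}
Suppose that the rates are constant and $\lambda_z=\lambda_{-z}$. Put
\[
R_L=\sum_{v\in V_L}\Big(\sum_{z:\,v+z\in V_L}\lambda_z-\gamma\Big)=\big(H(0)|\Omega|+o(1)\big)L^d .
\]
If $\sup_t\sum_v\mu_v(t)<R_L$, then the solution of \eqref{eq:mf} does not converge to $0$.
\end{proposition}

\begin{proof}
Pair each term $y_{v+z}/y_v$ with its reciprocal and use $q+1/q\ge2$. This gives
\[
\frac1L\frac{d}{dt}\sum_v\log y_v\ge\big(1-\max_vy_v\big)\big(R_L+\gamma|V_L|\big)-\gamma|V_L|-\sum_v\mu_v .
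\]
If $y\to0$, the right side is eventually positive. This contradicts $\sum_v\log y_v\to-\infty$.
\end{proof}

On the square, the mean-field budget thus exceeds the true one by a factor of order $L/\log n$. This happens even though every site has more individuals than any power of the number of sites.

\section{Conclusion}\label{sec:conc}

We have identified the deterministic control problem that governs a lattice SIS epidemic with slowly varying rates, in dimension $d\ge2$ and for $\log L\ll\log n\ll L$. It is a problem for a moving set, and the microscopic rates enter only through the Fisher--KPP speed. It determines the critical budget for eradication over horizons of order $L$, and open-loop schedules attain that budget.

Our arguments do not cover populations that are polynomial in $L$, or the crossover regime in which $\log n$ is comparable to $L$. For general domains, we have proved superpolynomial survival only below the isoperimetric level of Theorem~\ref{thm:long}.

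\appendix
\section{Supporting Lemmas}\label{app:A}

\begin{lemma}[Speed]\label{lem:speed}
\leavevmode
\begin{enumerate}
\item[(a)] The function $c(\xi,\cdot)$ is convex and positively homogeneous. Moreover, $c_-|p|\le c(\xi,p)\le c_+|p|$ and $c(\xi,p)\le(1+C|\xi-\xi'|)\,c(\xi',p)$.
\item[(b)] With $I$ as in \eqref{eq:I},
\[
c(\xi,p)\le\sup\Big\{p\cdot\sum_za_zz:\ a\in(0,\infty)^\cZ\text{ rational},\ I(\xi,a)<0\Big\}.
\]
\item[(c)] Given $\e>0$ and a compact set of pairs $(\xi,p)$, there is a smooth positive function $\alpha(\xi,p)$ such that $H(\xi,\alpha p)\le\alpha\,(c(\xi,p)+\e)$ on that set.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $(\beta,p)\mapsto\beta H(\xi,p/\beta)$ is jointly convex for $\beta>0$. Its infimum over $\beta$ is $c$, which is therefore convex, and it is clearly homogeneous. For $|p|=1$,
\[
H(\xi,\alpha p)\ge\max\big\{h_0,\ e^{\alpha/\sqrt d}\min_z\inf\lambda_z-\sup\gamma\big\}.
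\]
The infimum in \eqref{eq:Hc} is thus attained in a fixed compact subinterval of $(0,\infty)$. This gives the bounds on $c$ and its Lipschitz dependence on $\xi$, and proves (a).

For (b), recall that $I(\xi,\lambda(\xi))<0$, so the case $p=0$ is immediate. If $p\ne0$, a minimizing $\alpha$ satisfies $H(\xi,\alpha p)=\alpha p\cdot\nabla_pH(\xi,\alpha p)$. The vector $a_z=\lambda_ze^{\alpha p\cdot z}$ then has $I(\xi,a)=0$ and $p\cdot\sum_za_zz=c(\xi,p)$. Since $I(\xi,\cdot)$ is convex, continuous and somewhere negative, $a$ is a limit of rational vectors at which $I<0$.

For (c), continuity shows that near each point some constant $\beta>0$ satisfies $\beta H(\xi,p/\beta)<c(\xi,p)+\e$. Convexity in $\beta$ allows us to average these constants with a smooth partition of unity. Take $\alpha=1/\beta$.
\end{proof}

\begin{lemma}[Drift]\label{lem:drift}
Use the notation of \eqref{eq:decomp} and \eqref{eq:I}, and fix $\e>0$. There is a negligible $e_L$ such that, for large $L$ and in every state,
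\[
b_v\ge\sum_za_z(f_{v+z}-f_v)+\e\,w(s_v)-e_L
\]
whenever $v+\cZ\subset V_L$, $a\in[\e,1/\e]^\cZ$ and $I((t,v/L),a)\le-2\e$.
\end{lemma}

\begin{proof}
Put $q_z=s_{v+z}-s_v$ and $g(q)=(e^{\delta q}-1)/\delta$. Since $(\log w)'\le\delta$, we have $w(s+q)\le w(s)e^{\delta q}$ for $q\ge0$, and the reverse inequality for $q\le0$. Integration gives, for either sign of $q_z$,
\begin{equation}\label{eq:onesided}
f_{v+z}-f_v\le w(s_v)\,g(q_z).
\end{equation}
Also $g(q)\le2e^{q/2}$ when $\delta\le1/2$. We distinguish three cases.

\emph{Case 1: $\delta\ell/2\le s_v\le(1-\delta/2)\ell$.}
Uniformly in this range, $Y_v\to\infty$, $Y_v/n\to0$, and $\Delta_v^\pm=(1+o(1))w(s_v)/(1+Y_v)$. Thus
\[
b_v\ge w(s_v)\Big[(1-o(1))\sum_z\lambda_ze^{q_z}-\gamma-o(1)\Big].
\]
We claim that, uniformly in $q\in\R$,
\[
(1-o(1))\lambda_ze^q-a_zg(q)\ge a_z-a_z\log(a_z/\lambda_z)-o(1).
\]
On a bounded interval $[-Q,Q]$, $g(q)\to q$ uniformly, and the minimum of $\lambda_ze^q-a_zq$ is $a_z-a_z\log(a_z/\lambda_z)$. For $q>Q$ with $Q$ large, the claim follows from $g(q)\le2e^{q/2}$. For $q<-Q$, it follows from $g(q)\le g(-Q)=-Q+o(1)$.

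Summing over $z$ and using \eqref{eq:onesided}, we obtain
\[
b_v-\sum_za_z(f_{v+z}-f_v)\ge w(s_v)\big(-I-o(1)\big)\ge\e\,w(s_v).
\]

\emph{Case 2: $s_v<\delta\ell/2$.}
Here $w(s_v)\le n^{-\delta^2/2}$ is negligible, and $1-Y_v/n\ge1/2$. By \eqref{eq:jumps} and \eqref{eq:onesided},
\[
b_v-\sum_za_z(f_{v+z}-f_v)\ge w(s_v)\Big[\sum_z\Big(\frac{\lambda_z}{8}(e^{q_z}-1)-2a_ze^{q_z/2}\Big)-2\gamma\Big]\ge-Cw(s_v).
\]

\emph{Case 3: $s_v>(1-\delta/2)\ell$.}
Again $w(s_v)\le n^{-\delta^2/2}$, and $w$ decreases beyond $s_v$. Hence $f_{v+z}-f_v\le(\ell+1)w(s_v)$, while $b_v\ge-2\gamma w(s_v)$. Both bounds are negligible.
\end{proof}

The last lemma smooths an admissible motion and leaves a margin $c_1$ throughout the transition zone. This margin absorbs all the errors in the proof of Theorem~\ref{thm:suf}.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $\chi$ be $r$-admissible and let $\kappa\in(0,1/8)$. There are constants $c_1,C>0$ and a bounded open set $\Omega'\supset\overline\Omega$ with the following property. For every small $\sigma>0$ there is a smooth function $u:[0,T]\times\Omega'\to[0,1]$ such that
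\begin{enumerate}
\item[(a)] $|Du|\le C/\sigma$, $|D^2u|\le C/\sigma^2$, and $\|u-\chi\|_{L^1((0,T)\times\Omega)}\le\kappa^2$;
\item[(b)] $u(0,\cdot)=1$ on $E_0$, and $u(T,\cdot)=0$ if $\chi$ is eradicating;
\item[(c)] the function $G=c(\xi,\sigma\nabla u)-\sigma\partial_tu$ satisfies \eqref{eq:slack}.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Extension in time.}
For $t>T$, set $\chi=0$ if $\chi$ is eradicating and $\chi=1$ otherwise. For $t<0$, set
\[
\chi(t,x)=\one\{\operatorname{dist}(x,\Omega\setminus E_0)>c_+|t|\},
\]
which means $\chi=1$ if $E_0=\Omega$. On $\{t<0\}$ this function is nondecreasing in every direction $(1,b)$ with $|b|\le c_+$, so $D_t\chi\ge c_+|D_x\chi|$ there. Any jumps at $t=0$ and $t=T$ are upward. Hence
\[
\pi:=D_t\chi+m\ge c(\xi,D_x\chi)\qquad\text{on }\R\times\Omega,
\]
with $m$ extended by zero. In particular, $|D\chi|\le C(\pi+m)$.

\emph{Mollification.}
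Let $\eta$ be a smooth probability density on $\R^{1+d}$ that is positive exactly on the open unit ball, and let $\eta_\sigma$ be its rescaling to radius $\sigma$. At distance more than $\sigma$ from $\partial\Omega$, put
\[
u_0=\chi*\eta_\sigma,\qquad\pi_\sigma=\pi*\eta_\sigma,\qquad m_\sigma=m*\eta_\sigma .
\]
By Jensen's inequality and Lemma~\ref{lem:speed}(a),
\begin{equation}\label{eq:moll}
\partial_tu_0=\pi_\sigma-m_\sigma,\qquad c(\xi,\nabla u_0)\le(1+C\sigma)\pi_\sigma .
\end{equation}

Suppose that $\kappa\le u_0(\xi)\le1-\kappa$. Let $B$ be the ball centered at $\xi$ that carries mass $1-\kappa/2$ under $\eta_\sigma(\xi-\cdot)$. The sets $\{\chi=0\}$ and $\{\chi=1\}$ each occupy a fraction of $B$ that is bounded below in terms of $\kappa$. The relative isoperimetric inequality gives $|D\chi|(B)\ge\sigma^d/C_\kappa$. On $B$ the mollifier is at least $\sigma^{-d-1}/C_\kappa$. Consequently, for some $c_2>0$ independent of $\sigma$,
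\begin{equation}\label{eq:poincare}
\pi_\sigma+m_\sigma\ge c_2/\sigma\qquad\text{wherever }\kappa\le u_0\le1-\kappa .
\end{equation}

\emph{Change of variables.}
We take $u=u_0\circ\Theta$, where $\Theta(t,x)=(\theta(t),\Psi(x))$ is close to the identity. By \eqref{eq:moll} and Lemma~\ref{lem:speed}(a), there is $C_1\ge1$, depending only on the rates, such that
\begin{equation}\label{eq:change}
c(\xi,\nabla u)\le\Big(1+C_1\big(|\theta(t)-t|+\|\Psi-\mathrm{id}\|_{C^1}+\sigma\big)\Big)\,\pi_\sigma\circ\Theta .
\end{equation}

Fix a small $\e_1>0$. By Fact~5 of Appendix~\ref{app:B}, choose a smooth diffeomorphism $\Psi$ with $\|\Psi-\mathrm{id}\|_{C^1}\le\e_1/C_1$, $\Psi(\overline\Omega)\subset\Omega$ and $\Psi(\overline{E_0})\subset E_0$. Choose $\Omega'\supset\overline\Omega$ so that $\Psi(\overline{\Omega'})\subset\Omega$. Then put
\[
\theta(t)=t+\e_1\big(e^{(C_1+3)t}-1\big)-\e_2 .
\]
Here $\e_2\in(0,\e_1)$ is so small that $\theta(T)>T$ and $2c_+\e_2<\operatorname{dist}(\Psi(\overline{E_0}),\Omega\setminus E_0)$.

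These choices give (b) for small $\sigma$. The derivative bounds in (a) hold for any mollification at scale $\sigma$. The $L^1$ bound holds when $\e_1$ and $\sigma$ are small.

If $\sigma\le\e_1/C_1$, the factor in \eqref{eq:change} is at most
\[
1+C_1\e_1e^{(C_1+3)t}+2\e_1\le\theta'(t)-\e_1 .
\]
Since $\partial_tu=\theta'\,(\pi_\sigma-m_\sigma)\circ\Theta$, we obtain $G/\sigma\le\theta'\,m_\sigma\circ\Theta-\e_1\pi_\sigma\circ\Theta$. Set $c_1=\e_1c_2$. By \eqref{eq:poincare},
\[
G+c_1\le\sigma\,(\theta'+\e_1)\,m_\sigma\circ\Theta\qquad\text{wherever }\kappa\le u\le1-\kappa .
\]

Extend $r$ continuously by constants outside $[0,T]$. The constraint on $m$ in \eqref{eq:adm} gives
\[
\int_{\Omega'}m_\sigma(\Theta(t,x))\,dx\le(1+C\e_1)\sup_{|s-\theta(t)|\le\sigma}r(s).
\]
Since $r$ is uniformly continuous and $\theta'=1+O(\e_1)$, statement (c) follows when $\e_1$ and $\sigma$ are small.
\end{proof}

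\section{Standard Results}\label{app:B}

\begin{enumerate}
\item \emph{BV functions} \cite{AFP}. A function $\chi\in BV((0,T)\times\Omega)$ has traces $\chi(0+)$ and $\chi(T-)$, which are essential limits in $L^1(\Omega)$. The measure $D_x\chi$ is the integral over $t$ of the derivatives of the slices $\chi(t,\cdot)$, and the same holds for slices along coordinate lines. If $c\ge0$ is convex and positively homogeneous, then $f\mapsto\int_\Omega c(Df)$ is lower semicontinuous in $L^1$.

\item \emph{Relative isoperimetric inequality} \cite{AFP}. For a ball $B\subset\R^N$, $N\ge2$, and a set $E$ of finite perimeter,
\[
\min\{|B\cap E|,|B\setminus E|\}^{1-1/N}\le C_N\,|D\one_E|(B).
\]

\item \emph{Wulff inequality} \cite{FM}. Let $c_0$ be convex, positively homogeneous, and positive away from $0$. Put $\cK=\{x:-x\cdot p\le c_0(p)\text{ for all }p\}$. Every bounded set $E$ of finite perimeter satisfies
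\[
\int_{\R^d}c_0(D\one_E)\ge d\,|\cK|^{1/d}|E|^{1-1/d},
\]
with equality for dilates of $\cK$.

\item \emph{Bernstein's inequality} \cite{BLM}. If $S$ is a sum of independent random variables with values in $[0,B]$, then for $x>0$,
\[
\pr(S\ge\ex S+x)\le\exp\Big(-\frac{x^2}{2B(\ex S+x/3)}\Big).
\]

\item \emph{Inward deformation.} There are smooth diffeomorphisms $\Psi$ of $\R^d$, arbitrarily close to the identity in $C^1$, such that $\Psi(\overline\Omega)\subset\Omega$ and $\Psi(\overline{E_0})\subset E_0$.

To see this, cover $\partial\Omega$ by finitely many charts in which $\Omega$ lies above a Lipschitz graph in a direction $b_i$. Take smooth functions $\psi_i\ge0$, compactly supported in these charts, whose sum is positive on $\partial\Omega$. Put $\Psi(x)=x+s\sum_i\psi_i(x)b_i$ with $s>0$ small. Each nonzero displacement in this sum, applied in turn, moves a point of $\overline\Omega$ into $\Omega$. If $E_0\ne\Omega$, add the same construction near $\partial E_0$, with disjoint support.
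\end{enumerate}

\end{document}
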